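\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\xE}{\mathbf{x}_E^-}
\newcommand{\xP}{\mathbf{x}_P^+}
\newcommand{\free}{\mathcal{D}}
\newcommand{\target}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textit{#1}}}

\title{A short proof of the boundary estimates for\\ visibility-based surveillance-evasion games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a pursuer who tries to keep an evader in sight around a planar obstacle, each player having a constant maximum speed. Esteve-Yag\"ue and Tsai estimated the value of this game near the usable part of the boundary of the target set, when the line of sight passes close to an arc of positive Lipschitz curvature. We give a short and elementary proof of their theorem. The pursuer can make the line of sight pivot about the point that divides it in the ratio of the two speeds. This yields an exact formula for the value in the region concerned, and one Taylor expansion then gives the estimates, together with the leading term of the value. The same formula gives the corresponding estimates at a corner. If the obstacle is not convex, its other parts are required to stay away from the line of sight.
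\end{abstract}

\section{Introduction}

We study a game in which a mobile \emph{pursuer} tries to keep a mobile \emph{evader} in view for as long as possible, whilst the evader tries to disappear behind an obstacle. This is the basic worst-case model of target tracking. In the terminology of Isaacs \cite{Isaacs} it is a game of degree, and its \emph{value} $V$ is the time to occlusion under optimal play. The value is discontinuous in general. Numerical methods for games of this type can be found in \cite{LyTsai,Takei}.

Let the obstacle $\Omega\subset\R^2$ be a bounded open set with Lipschitz boundary. The evader $E$ and the pursuer $P$ move in $\free:=\R^2\setminus\Omega$ according to
\begin{equation}\label{dynamics}
\dot E(t)=\gamma_e\,a(t),\qquad \dot P(t)=\gamma_p\,b(t),\qquad |a(t)|,\,|b(t)|\le 1,
\end{equation}
where $\gamma_e,\gamma_p>0$. We write $\gamma:=\gamma_e+\gamma_p$. Play stops on the boundary of the target set
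$$
\target:=\{(E,P)\in\free^2\ :\ [E,P]\cap\Omega\neq\emptyset\}.
$$
Suppose that the segment $[E,P]$ touches the obstacle at a single point $\bx^\ast$. The players can turn about this point with angular speeds $\gamma_e/|E-\bx^\ast|$ and $\gamma_p/|P-\bx^\ast|$. If the first is larger, the position belongs to the \emph{usable part} of $\partial\target$, near which the value is small. If the second is larger, the position is non-usable.

Esteve-Yag\"ue and Tsai \cite{EYT} described the transition between these regimes. Their main theorem shows that, for a smooth and uniformly convex boundary, the value grows linearly along $\partial\target$ as one leaves the usable part. They also showed that it jumps when $\bx^\ast$ is a corner. In the smooth case, their proof uses the maximum principle to reduce the game to a race between two visibility horizons. It then expands the horizon dynamics of \cite{Tsai} to second order in time, and finally removes a smallness condition on the variation of the curvature by comparison with discs.

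Our proof replaces these three steps by an observation about the point
\begin{equation}\label{pivot}
Z:=\frac{\gamma_pE+\gamma_eP}{\gamma},
\qquad\text{which both players can reach in time}\qquad
\tau:=\frac{|E-P|}{\gamma}.
\end{equation}
If the pursuer moves opposite to the evader, then $Z$ stays fixed and the line of sight pivots about it. The evader therefore has to reach the tangent $\ell$ from $Z$ to the obstacle (see Figure \ref{fig}). Reaching $\ell$ is also enough, because the pursuer needs exactly as long to reach it from the other side. If $\phi$ is the angle between $\ell$ and the line of sight, we obtain
$$
V(E,P)=\tau\sin\phi,
$$
under the geometric conditions stated in Proposition \ref{prop}. It only remains to estimate $\phi$.

Several ingredients are known. Straight motion perpendicular to the final line of sight appears in \cite[Proposition 2]{EYT} and, for a corner, in Zou, Emadi and Bhattacharya \cite{ZEB}. Strategies around a corner were also constructed by Bhattacharya and Hutchinson \cite{BH}, and optimal trajectories near the usable part for a disc by Bhattacharya, Ba\c{s}ar and Hovakimyan \cite{BBH}. The point $Z$ is where the Apollonius circle of the players \cite{Isaacs} crosses $[E,P]$. Imitating the opponent's control, if necessary with a short delay, is a standard device in differential games; a radial version is used in \cite[Theorem 3]{EYT}. Our contribution is to use $Z$ as a pivot, which solves the game locally without any regularity of the obstacle. No result from these papers is needed below.

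Section \ref{sec:main} states the results, and Section \ref{sec:prelim} recalls the definition of the value. We prove the formula above in Section \ref{sec:formula}, and apply it to smooth obstacles in Section \ref{sec:smooth} and to corners in Section \ref{sec:corner}. Section \ref{sec:conclusion} contains some closing comments.

\section{Main contributions}\label{sec:main}

In each result, a set $\Omega_0\subset\Omega$ is the part of the obstacle behind which the evader tries to hide, and $\eta\in(0,\infty]$ is a number such that
\begin{equation}\label{clearance}
\dist\big([E,P],\,\Omega\setminus\Omega_0\big)\ge\eta .
\end{equation}
For a convex obstacle we take $\Omega_0=\Omega$ and $\eta=\infty$, so that this condition is void.

We begin with the smooth case. Let $\bx^\ast\in\partial\Omega$ and $r,\kappa_0,\lambda_r>0$. Suppose that $\partial\Omega$ is of class $C^2$ in $B(\bx^\ast,r)$, where it bends towards $\Omega$ with a curvature $\kappa$ such that
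\begin{equation}\label{curvature}
\kappa(\bx)\ge\kappa_0,\qquad |\kappa(\bx)-\kappa(\bx')|\le\lambda_r|\bx-\bx'|
\qquad\forall\,\bx,\bx'\in\partial\Omega\cap B(\bx^\ast,r).
\end{equation}
In particular $\kappa\le\kappa_1:=\kappa(\bx^\ast)+r\lambda_r$. Let $\Gamma$ be a connected component of $\partial\Omega\cap B(\bx^\ast,r)$, and let $\Omega_0$ be an open convex subset of $\Omega$ with $\Gamma\subset\partial\Omega_0$. One can always take the component of $\Omega\cap B(\bx^\ast,r)$ adjacent to $\Gamma$.\footnote{It is convex by Tietze's theorem \cite[Part IV]{Valentine}: a connected open subset of the plane that has a local supporting line at each boundary point is convex.} A \emph{visibility horizon} of a player is a point of $\Gamma$ whose tangent line passes through that player.

\begin{assumption}[Initial position, smooth case]\label{ass:smooth}
For one of the orientations of $\Gamma$, the part visible from $E$ begins at a horizon $\xE$, the part visible from $P$ ends at a later horizon $\xP$, and both players see the arc in between. Both horizons lie in $B(\bx^\ast,r/2)$, and \eqref{clearance} holds.
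\end{assumption}

We set
$$
d_E:=|E-\xE|,\qquad d_P:=|P-\xP|,\qquad s:=|\xE-\xP|,
$$
$$
\Delta:=\frac{\gamma_p}{d_P}-\frac{\gamma_e}{d_E},\qquad
d^\ast:=\Delta_+=\max\{\Delta,0\},\qquad
C:=\frac{2d_Ed_P(d_E+d_P)}{\gamma^2}.
$$
The position is close to the usable part when $s$ and $d^\ast$ are small. Estimate \eqref{main} below is \cite[Theorem 1]{EYT}, and \eqref{sharp} is a refinement of it.

\begin{theorem}\label{thm:smooth}
Consider the game \eqref{dynamics} with an obstacle satisfying \eqref{curvature}. Let $(E,P)$ satisfy Assumption \ref{ass:smooth}, with $d_E,d_P\in[\underline d,\overline d]\subset(0,\infty)$. There is $\varepsilon>0$, depending only on $\gamma_e,\gamma_p,\underline d,\overline d,r,\lambda_r,\kappa_0,\kappa_1$ and $\eta$, such that $s<\varepsilon$ and $d^\ast<\varepsilon$ imply
\begin{equation}\label{main}
c_1\kappa_0\,d^\ast\le V(E,P)\le C_2(\kappa_0+r\lambda_r)^2\sqrt{s}+C_2(\kappa_0+r\lambda_r)\,d^\ast,
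\end{equation}
where
$$
c_1:=\frac C2\;<\;C_2:=\frac{2\kappa_1}{\kappa_0+r\lambda_r}\max\Big\{C,\frac{\sqrt C}{r\lambda_r}\Big\}.
$$
More precisely, with an implied constant depending on the same data,
\begin{equation}\label{sharp}
V(E,P)=\big(1+O(\sqrt s+d^\ast)\big)\,\kappa(\xP)\left(\frac{C\Delta}{2}+\sqrt{\frac{C^2\Delta^2}{4}+Cs}\right).
\end{equation}
\end{theorem}

\begin{remark}[Dependence of the constants]
The statement of \cite[Theorem 1]{EYT} does not list $\kappa_0$, $\kappa_1$ or $\eta$ among the parameters. They are implicit there, for the following reasons.
\begin{enumerate}
\item The detailed version \cite[Theorem 5]{EYT} does list $\kappa_0$, and it cannot be omitted. If $\Omega$ is a disc of radius $1/\kappa_0$ and $\gamma_e>\gamma_p$, the evader can run to the disc and then around it. This gives $V\le d_E/\gamma_e+\pi/(\kappa_0(\gamma_e-\gamma_p))$, so the lower bound fails for fixed $d^\ast>0$ and large $\kappa_0$.
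\item The proof in \cite{EYT} bounds the curvature from above in terms of $\kappa_0$, which amounts to taking $\kappa_0=\inf\kappa$. With that choice we have $\kappa_1\le 2(\kappa_0+r\lambda_r)$, and $\kappa_1$ can be eliminated from all our constants.
\item The standing hypothesis of \cite[Section 2]{EYT} is that the limiting line of sight touches the obstacle only at $\bx^\ast$. This gives \eqref{clearance}, with a fixed $\eta>0$, at all nearby positions. Without some such condition, the evader could hide behind another part of the obstacle.
\end{enumerate}
\end{remark}

\begin{remark}[Boundary profile]
Let the initial position tend to one whose line of sight touches the obstacle only at $\bx^\ast$, and at which $d^\ast<\varepsilon$. Then $s\to0$, and by \eqref{sharp} every limit value of $V$ equals
$$
\kappa(\bx^\ast)\,C\,d^\ast+O\big((d^\ast)^2\big).
$$
Here $C$ may be replaced by $C^\ast:=2d_E^3d_P^3/(d_E^3\gamma_p^2+d_P^3\gamma_e^2)$, since these are smooth functions of $(d_E,d_P)$ that agree when $\Delta=0$. We thus recover the profile in \cite[Corollary 3]{EYT} without the restriction $\kappa_0^2\ge1/C^\ast$, and with the same slope in the upper and lower bounds.
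\end{remark}

We now turn to corners. Throughout the paper we use the orthonormal frame
$$
\bt(\theta):=(\cos\theta,-\sin\theta),\qquad \bn(\theta):=(\sin\theta,\cos\theta),
\qquad\text{for which}\quad \bn'=\bt,\quad \bt'=-\bn .
$$

\begin{assumption}[Initial position, corner case]\label{ass:corner}
Near $\bx^\ast=0$, the obstacle coincides with the wedge $W:=\{x: x\cdot\bn(\theta_i)<0,\ i=1,2\}$, where $0<\theta_2-\theta_1<\pi$. The players are at
$$
E=d_E\,\bt(\theta_E),\qquad P=-d_P\,\bt(\theta_P),\qquad \theta_1\le\theta_E<\theta_P<\theta_2,
$$
with $d_E,d_P\ge\underline d>0$, and \eqref{clearance} holds with $\Omega_0:=\Omega\cap W$.
\end{assumption}

Thus both horizons are at the corner, where the players subtend the angle $\pi-\beta$, with $\beta:=\theta_P-\theta_E$. Their angular speeds are $\omega_E:=\gamma_e/d_E$ and $\omega_P:=\gamma_p/d_P$.

\begin{theorem}\label{thm:corner}
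Consider the game \eqref{dynamics} under Assumption \ref{ass:corner}, and set
$$
\phi_0:=\min\Big\{\theta_2-\theta_P,\frac\pi4\Big\},\qquad
t_0:=\frac{\min\{\eta,\ \underline d\sin\phi_0\}}{3\gamma}.
$$
\begin{enumerate}
\item[(i)] If $\omega_E\le\omega_P$, then $V(E,P)\ge t_0$.
\item[(ii)] If $\omega_E>\omega_P$ and $\beta\le t_0(\omega_E-\omega_P)$, then
$$
V(E,P)=\frac{\sin\beta}{\sqrt{\omega_E^2+\omega_P^2-2\omega_E\omega_P\cos\beta}}\le\frac{\beta}{\omega_E-\omega_P}.
$$
\end{enumerate}
\end{theorem}

The two inequalities are those of \cite[Theorem 2]{EYT}. Letting $\beta\to0$, they show that the boundary profile jumps at $\omega_E=\omega_P$. Our $t_0$ involves $\eta$ and the margin $\theta_2-\theta_P$, which are not listed in that statement. The margin enters the proof in \cite{EYT} through the requirement that the horizons stay at the corner until time $t_0$.

\section{Preliminaries}\label{sec:prelim}

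We use the definitions of \cite[Section 3]{EYT}. A control is a measurable map from $(0,\infty)$ to the closed unit disc, and it is \emph{admissible} if it keeps its player in $\free$. A \emph{non-anticipating strategy} $\alpha$ for the evader \cite{EK} assigns an admissible control $\alpha[b]$ to each admissible control $b$ of the pursuer, in such a way that controls agreeing a.e.\ on an interval $(0,t)$ receive answers agreeing a.e.\ on $(0,t)$. The value is
$$
V(E,P):=\inf_\alpha\,\sup_b\ \inf\{t\ge0\ :\ (E(t),P(t))\in\partial\target\},
$$
where the trajectory is driven by $\alpha[b]$ and $b$, and the boundary is relative to $\free^2$.

A trajectory that starts outside $\overline\target$ ends the game when it first meets $\overline\target$. We need two simple facts about this set. If $[E,P]$ is disjoint from $\overline\Omega$, then $(E,P)\notin\overline\target$. Conversely, if $E\notin\overline\Omega$ and an interior point of $[E,P]$ lies in $\overline\Omega$, then $(E,P)\in\overline\target$, because an arbitrarily small displacement of $E$ makes the segment meet $\Omega$.

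\section{A representation formula for the value}\label{sec:formula}

Let $Z$ and $\tau$ be as in \eqref{pivot}, and choose the axes so that $E-P=\gamma\tau\,\bt(0)$. The line of sight is then horizontal, with the evader on the right. In the next result, condition \eqref{below} says that $\Omega_0$ lies below this line and below the line $\ell:=Z+\R\,\bt(\phi)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\filldraw[fill=gray!25] (0.495,-1.564) circle (1.3);
\node at (0.45,-1.7) {$\Omega_0$};
\draw (-4.5,0)--(4,0);
\draw[dashed] (-4.7,1.711)--(4.5,-1.638) node[right] {$\ell$};
\draw[->,thick,red] (4,0)--(3.532,-1.286) node[midway,right] {$\gamma_e\tau\sin\phi$};
\draw[->,thick,blue] (-4.5,0)--(-3.974,1.446) node[midway,left] {$\gamma_p\tau\sin\phi$};
\draw (2.2,0) arc (0:-20:2.2);
\node at (2.45,-0.42) {$\phi$};
\fill (4,0) circle (2pt) node[above] {$E$};
\fill (-4.5,0) circle (2pt) node[below] {$P$};
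\fill (0,0) circle (2pt) node[above] {$Z$};
\fill (0.94,-0.342) circle (2pt) node[below] {$y$};
\end{tikzpicture}
\caption{The two players need the same time to reach any line through $Z$. Under the hypotheses of Proposition \ref{prop}(ii), the value is the time they need to reach the tangent $\ell$.}
\label{fig}
\end{figure}

\begin{proposition}\label{prop}
Let $\Omega_0\subset\Omega$ satisfy \eqref{clearance}, and let $\phi\in(0,\pi/4]$ be such that
\begin{equation}\label{below}
(x-Z)\cdot\bn(0)<0\quad\text{and}\quad (x-Z)\cdot\bn(\phi)\le0\qquad\forall x\in\overline{\Omega_0}.
\end{equation}
\begin{enumerate}
\item[(i)] We have $V(E,P)\ge\min\{\tau\sin\phi,\ \eta/\gamma\}$.
\item[(ii)] Suppose also that $\ell$ meets $\overline{\Omega_0}$ at exactly one point $y$, that $(E-y)\cdot\bt(\phi)>0$, and that $\gamma\tau\sin\phi<\eta$. Then $V(E,P)=\tau\sin\phi$.
\end{enumerate}
\end{proposition}

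\begin{proof}
We use coordinates $(u,v)$ with origin at $Z$, so that $E=(\gamma_e\tau,0)$ and $P=(-\gamma_p\tau,0)$.

\step{Step 1: The pursuer's reply.}
Fix $0<T<\min\{\tau\sin\phi,\eta/\gamma\}$, and let the pursuer answer a control $a=(a_1,a_2)$ with $b=(-a_1,|a_2|)$. For $t\le T$, put
$$
\xi:=\int_0^ta_1,\qquad \zeta:=\int_0^t|a_2|,\qquad \sigma:=\frac{\zeta}{\tau+\xi}.
$$
Since $\xi^2+\zeta^2\le T^2$, we have $0\le\sigma\le\sigma_T:=\tan\arcsin(T/\tau)<\tan\phi$. The points $P(t)=\gamma_p(-\tau-\xi,\zeta)$ and $E(t)=\gamma_e(\tau+\xi,\int_0^ta_2)$ both lie in the half-plane $v+\sigma u\ge0$. On the compact set $\overline{\Omega_0}$, condition \eqref{below} gives $v\le-m$ for some $m>0$, and
$$
v+\sigma u=\Big(1-\frac{\sigma}{\tan\phi}\Big)v+\frac{\sigma}{\tan\phi}\,(v+u\tan\phi)\le-\Big(1-\frac{\sigma_T}{\tan\phi}\Big)m<0 .
$$
Moreover, the segment $[E(t),P(t)]$ is at distance at least $\eta-\gamma T>0$ from $\Omega\setminus\Omega_0$. Up to time $T$, its distance from $\Omega$ is therefore at least some $c>0$ independent of $a$.

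\step{Step 2: Lower bound.}
To use this reply against a strategy $\alpha$, we delay it by a time $h\in(0,c/\gamma_p)$. That is, we set $b(t)=(-a_1,|a_2|)(t-h)$ for $h<t\le T$, and $b(t)=0$ otherwise. Whatever $a$ is, the pursuer follows the path of Step 1, so $b$ is admissible. The pursuer lags by at most $\gamma_ph<c$, so the game lasts at least until time $T$. As $\alpha$ is non-anticipating, this rule and the relation $a=\alpha[b]$ determine $b$ and $a$ successively on $(0,h),(h,2h),\dots$ Hence $V(E,P)\ge T$, which proves (i).

\step{Step 3: Upper bound.}
Now let $T:=\tau\sin\phi$, $\bt:=\bt(\phi)$ and $\bn:=\bn(\phi)$, so that $E\cdot\bn=\gamma_eT$ and $P\cdot\bn=-\gamma_pT$. Since $y$ lies below the horizontal axis, $y=|y|\,\bt$ with $|y|>0$. Let the evader run with velocity $-\gamma_e\bn$ until it reaches $\ell$, at time $T$, and then stop. For every control of the pursuer and every $t\le T$,
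$$
P(t)\cdot\bt\le\gamma_p\tau(\sin\phi-\cos\phi)\le0<y\cdot\bt<E(t)\cdot\bt .
$$
In particular $E(T)\ne y$. As $\gamma_eT<\eta$, the evader never meets $\overline\Omega$. The same inequalities show that $[E(t),P(t)]$ crosses the line $y+\R\bn$ at an interior point $y+\mu(t)\bn$, with $\mu$ continuous. Initially $\mu(0)=|y|\tan\phi>0$. At time $T$ we have $E(T)\cdot\bn=0$ and $P(T)\cdot\bn\le0$, so $\mu(T)\le0$. The line of sight thus passes through $y\in\overline\Omega$ by time $T$. This gives $V(E,P)\le T$, and (ii) follows from (i).
\end{proof}

\section{Boundary estimates for smooth obstacles}\label{sec:smooth}

After a reflection if necessary, we parametrise $\Gamma$, with the orientation of Assumption \ref{ass:smooth}, so that $\bx(\theta)$ has outer normal $\bn(\theta)$. Then $\bx'=\bt/\kappa$. The height of a point $X$ above the tangent line at $\bx(\theta)$ is
$$
f_X(\theta):=(X-\bx(\theta))\cdot\bn(\theta).
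$$
Differentiating, we obtain the classical identities for support functions,
\begin{equation}\label{ode}
f_X'=(X-\bx)\cdot\bt,\qquad f_X''=-\frac1\kappa-f_X .
\end{equation}
Note that $\gamma f_Z=\gamma_pf_E+\gamma_ef_P$, and that the tangents through $Z$ correspond to the zeros of $f_Z$. If $\xE=\bx(\theta_E)$ and $\xP=\bx(\theta_P)$, Assumption \ref{ass:smooth} gives $\beta:=\theta_P-\theta_E>0$ and
\begin{equation}\label{horizons}
f_E(\theta_E)=0,\quad f_E'(\theta_E)=d_E,\qquad f_P(\theta_P)=0,\quad f_P'(\theta_P)=-d_P .
\end{equation}
The arc $\Gamma$ continues beyond $\xP$ for a length of at least $r/2$, so these functions are defined on $[\theta_E,\theta_P+\kappa_0r/2)$.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Put $\delta:=\sqrt s+d^\ast$ and $\bar\kappa:=\kappa(\xP)$. All implied constants depend only on the data listed in the theorem, and $\delta$ is assumed small in terms of these data.

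\step{Step 1: The position of $Z$.}
The arc between the horizons is visible from $E$ and bounds the convex set $\Omega_0$, so $\beta\le\pi$. Projecting its chord on the middle tangent direction, and comparing the chord with the arc, we get
$$
\int_{\theta_E}^{\theta_P}\cos\Big(\theta-\frac{\theta_E+\theta_P}2\Big)\frac{d\theta}{\kappa}\le s\le\int_{\theta_E}^{\theta_P}\frac{d\theta}{\kappa}.
$$
The left-hand side is at least $2\sin(\beta/2)/\kappa_1$, so $\beta=O(s)$. Since $\kappa$ is Lipschitz, it follows that $\beta=(1+O(s))\bar\kappa s$.

By \eqref{ode} and \eqref{horizons}, we have $f_E'=d_E+O(s)$ and $f_P'=-d_P+O(s)$ on $[\theta_E,\theta_P]$. Thus $f_E$ increases from zero and $f_P$ decreases to zero, and they take a common value $m>0$ at an intermediate angle. We rotate the axes so that this angle is $0$. Then $E-P$ is orthogonal to $\bn(0)$, and
$$
\gamma\tau=(E-P)\cdot\bt(0)=f_E'(0)-f_P'(0)=d_E+d_P+O(s),
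$$
so the axes are those of Section \ref{sec:formula}. From $m=(d_E+O(s))|\theta_E|=(d_P+O(s))\theta_P$ and $|\theta_E|+\theta_P=\beta$, we obtain
\begin{equation}\label{mz}
f_Z(0)=m=(1+O(s))\frac{d_Ed_P}{d_E+d_P}\,\bar\kappa s,
\qquad\text{while}\qquad
z:=f_Z'(0)=\frac{d_Ed_P}{\gamma}\,\Delta+O(s).
\end{equation}
In particular, $m=O(\delta^2)$ and $z_+=O(\delta)$.

\step{Step 2: The tangent from $Z$.}
For $\theta\ge0$, and as long as $f_Z$ remains non-negative, \eqref{ode} gives
$$
f_Z(\theta)\le m+z_+\theta-\frac{\theta^2}{2\kappa_1}.
$$
Hence $f_Z$ has a first positive zero $\phi\le2\kappa_1z_++\sqrt{2\kappa_1m}=O(\delta)$, and $f_Z=O(\delta^2)$ on $[0,\phi]$.

The convex set $\Omega_0$ lies below each tangent to $\Gamma$, so $f_Z(0)>0$ and $f_Z(\phi)=0$ imply \eqref{below}. Since $\kappa>0$, the line $\ell$ meets $\overline{\Omega_0}$ only at $y=\bx(\phi)$. For small $\delta$ we also have $\phi\le\pi/4$, $\gamma\tau\sin\phi<\eta$ and $(E-y)\cdot\bt(\phi)=f_E'(\phi)=d_E+O(\delta)>0$. By Proposition \ref{prop},
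$$
V(E,P)=\tau\sin\phi .
$$

\step{Step 3: Conclusion.}
By \eqref{ode}, $f_Z''=-(1+O(\delta))/\bar\kappa$ on $[0,\phi]$. Taylor's formula therefore reads
$$
0=f_Z(\phi)=m+z\phi-\frac{\phi^2}{2k},\qquad\text{with}\quad k=(1+O(\delta))\bar\kappa .
$$
Let $p:=\tau\phi/k$, so that $p=O(\delta)$ and $V(E,P)=(1+O(\delta))\bar\kappa p$. Multiplying the last equation by $2\tau^2/k$ and using \eqref{mz}, we find
$$
p^2=2\tau z\,p+\frac{2\tau^2m}{k}=(C\Delta+O(s))\,p+(1+O(\delta))\,Cs=C\Delta\,p+Cs',
$$
where $s'=(1+O(\delta))s$. As $p>0$, this means that $p=q(s')$, with
$$
q(s):=\frac{C\Delta}2+\sqrt{\frac{C^2\Delta^2}4+Cs}.
$$
The function $q$ is increasing and concave, and $q(0)=Cd^\ast\ge0$. Hence $q(s')/q(s)$ lies between $1$ and $s'/s$, which proves \eqref{sharp}.

Finally, $Cd^\ast\le q(s)\le Cd^\ast+\sqrt{Cs}$. For small $\delta$ we conclude that
$$
\tfrac12\kappa_0\,Cd^\ast\le V(E,P)\le2\kappa_1\big(Cd^\ast+\sqrt{Cs}\big),
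$$
and \eqref{main} follows from the definitions of $c_1$ and $C_2$.
\end{proof}

\section{Boundary estimates near a corner}\label{sec:corner}

Under Assumption \ref{ass:corner}, for each $\theta\in(\theta_1,\theta_2)$ the line through the corner with normal $\bn(\theta)$ supports $\overline{\Omega_0}$ and meets it only at the corner. The height of $Z$ above this line is $Z\cdot\bn(\theta)$, and
\begin{equation}\label{Zcorner}
Z=\frac{d_Ed_P}{\gamma}\big(\omega_P\,\bt(\theta_E)-\omega_E\,\bt(\theta_P)\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:corner}]
\step{Step 1: Preparation.}
Since $\omega_Et_0\le1/3$, the case $\beta>\pi/4$ can occur only in (i). In that case both players are at height at least $\underline d\sin(\pi/8)>\underline d/3$ above the supporting line with $\theta=(\theta_E+\theta_P)/2$. Then $\dist([E,P],\Omega)\ge\gamma t_0$, and no play ends before time $t_0$.

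We may thus assume $\beta\le\pi/4$. We rotate the axes so that $E-P=d_E\bt(\theta_E)+d_P\bt(\theta_P)$ has direction $\bt(0)$. Then $\theta_E<0<\theta_P$, and therefore $[0,\phi_0]\subset(\theta_1,\theta_2)$ and $Z\cdot\bn(0)>0$. Also $\gamma\tau\ge\underline d$, so $t_0\le\tau\sin\phi_0$.

\step{Step 2: Proof of (i).}
By \eqref{Zcorner}, $Z\cdot\bn(\phi_0)$ is a positive multiple of
$$
\omega_P\sin(\phi_0-\theta_E)-\omega_E\sin(\phi_0-\theta_P).
$$
This is positive, because $\omega_P\ge\omega_E$, $0<\phi_0-\theta_E\le\pi/2$ and $-\pi/4\le\phi_0-\theta_P<\phi_0-\theta_E$. Hence \eqref{below} holds with $\phi=\phi_0$, and Proposition \ref{prop}(i) gives $V(E,P)\ge t_0$.

\step{Step 3: Proof of (ii).}
Here $\omega_E\beta\le(\omega_E-\omega_P)/3$, so $\omega_E\cos\beta\ge\omega_E(1-\beta)>\omega_P$. By \eqref{Zcorner}, the vector $-Z$ has positive scalar product with $\bt(\theta_E)$ and with $\bt(\theta_P)$, and hence with $E$ and with $E-P$. Since $Z\cdot\bn(0)>0$, we can write $-Z=|Z|\,\bt(\phi)$ with $\phi\in(0,\pi/2)$ and $E\cdot\bt(\phi)>0$. The identity $\det(E-P,Z)=\det(E,P)$ gives
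$$
\tau\sin\phi=\frac{d_Ed_P\sin\beta}{\gamma|Z|}
=\frac{\sin\beta}{|\omega_P\bt(\theta_E)-\omega_E\bt(\theta_P)|}\le\frac{\beta}{\omega_E-\omega_P}\le t_0 .
$$
Thus $\phi\le\phi_0$ and $\gamma\tau\sin\phi<\eta$, and Proposition \ref{prop}(ii) applies with $y=0$.
\end{proof}

\section{Summary and conclusion}\label{sec:conclusion}

Under the hypotheses of Theorem \ref{thm:smooth} or Theorem \ref{thm:corner}(ii), the value of the game is determined by one tangent to the obstacle, drawn from the point $Z$. This explains the two boundary profiles found in \cite{EYT}. Along $\partial\target$, the usable part ends when $Z$ crosses the contact point $\bx^\ast$ towards the evader. For a smooth obstacle, the tangent from $Z$ then starts to turn continuously, through an angle close to $2\kappa(\bx^\ast)|Z-\bx^\ast|$, and the value grows linearly. At a corner, the tangent turns at once through a positive angle, and the value jumps.

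The argument relies on the two players having velocity sets that are discs of constant radii. It does not cover position-dependent speeds or several pursuers and evaders.

\end{document}
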